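\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{proposition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\TM}{TM}
\DeclareMathOperator{\CWTM}{CWTM}
\DeclareMathOperator{\margin}{margin}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yo}{\hat{y}_{\mathrm{o}}}
\newcommand{\rob}{\psi_{\mathrm{rob}}}

\title{A Short Proof of the Certificate for Robust Federated Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated inference, a server predicts a label from the probability vectors of $n$ clients, up to $f$ of which may be corrupted. The main theorem of Dhasade et al.\ states that the coordinate-wise trimmed mean preserves the decision of the uncorrupted average whenever the margin of that average is large compared to the dissimilarity of the clients. Its proof imports the $(f,\kappa)$-robustness of the trimmed mean and adapts it through two further estimates. We prove the theorem from the definitions, with one counting observation and one use of the Cauchy--Schwarz inequality. The argument also lowers the required margin by a factor of at least $\sqrt3$, to a value that no aggregator can improve. It extends in a few lines to DeepSet aggregators, for which we correct a hypothesis of the original statement.
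\end{abstract}

\section{Introduction}

Federated inference lets a server combine models that their owners keep private: each client answers a query with a probability vector, and the server turns the answers into a label. Averaging the answers is the obvious rule, but a few corrupted clients can change its outcome. \citet{dhasade} formalized this threat and analyzed the coordinate-wise trimmed mean (CWTM) as a defense. Their main theorem (Theorem~1 in their paper) bounds the probability that corruptions make CWTM disagree with the uncorrupted average.

The existing proof takes a detour. It borrows from Byzantine machine learning a guarantee that refers to the mean and variance of the $n-f$ honest clients, whereas the theorem refers to those of all $n$ clients before corruption. One must therefore \emph{(i)} establish the borrowed guarantee, and \emph{(ii)} convert both its mean and its variance. In this paper, we compare CWTM with the uncorrupted average directly, which makes the borrowed guarantee unnecessary.

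\subsection{Main Contributions}

\textbf{A proof from the definitions.} Once the $f$ largest of $n$ reported numbers are discarded, the trimmed mean is the largest average of $n-2f$ of the remaining ones. At least $n-2f$ of these are uncorrupted, so the trimmed mean is at least an average of $n-2f$ uncorrupted numbers. By Cauchy--Schwarz, every such average is close to the average of all $n$. Together with symmetry and the usual margin argument, this is the entire proof (Appendix~\ref{app:avg}).

\textbf{The optimal constant.} The proof certifies every query whose margin exceeds $2\sqrt{2f/(n-2f)}$ times the model dissimilarity. This implies the original theorem for all $f<n/2$. An example with two queries shows that no aggregator admits a smaller constant.

\textbf{Non-linear aggregation.} The same scalar inequality yields the DeepSet extension of \citet[Theorem~2]{dhasade}, again with a smaller constant, when the feature map is Lipschitz in the Euclidean norm. We show that the extension fails under the weaker coordinate-wise hypothesis printed there.

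\subsection{Related Work}

\textbf{Robust Federated Inference.} The only earlier proof of the certificate that we know is that of \citet[Appendix~B]{dhasade}. It (a) splits the error at the mean of the honest clients, (b) invokes the $(f,\kappa)$-robustness of the trimmed mean, proved by \citet{allouah}, (c) compares the honest variance with the full variance, (d) bounds the distance from the mean of $n-f$ clients to the full mean, and (e) concludes with a margin argument. We keep (e) and the inequality in (d), which we apply to $n-2f$ clients. The counting observation above replaces (a), (b) and (c), including the external proof of (b).

\textbf{Trimmed Means under Corruption.} It is known that a corrupted trimmed mean lies between two averages of uncorrupted values. This comparison appears in the analysis of CWTM by \citet{farhadkhani}, where it leads to a bound in terms of the diameter. Its form closest to ours is Proposition~3.3.2 of \citet{oliveira}, who obtain it by comparing order statistics rank by rank and apply it to i.i.d.\ samples. \citet[Section~4.2]{sharma} use a similar comparison to bound the error by a sum of absolute deviations. Their bound does not vanish as $f/n\to0$, so it does not give the certificate. \citet[Appendix~G.6]{xiang} reprove $(f,\kappa)$-robustness along the standard route, which would still leave the other steps to be done.

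\textbf{Means of Subsets.} The sharp bound on the distance between the mean of a subset and the overall mean is classical; see \citet{samuelson} for a single value and \citet{mallows} for subsets. In robust statistics, this kind of stability is called resilience \citep{steinhardt}. Thus neither ingredient of our proof is new, and we prove both where we use them. Our contribution is to observe that together they give the whole certificate, with the best constant.

\section{Setting of Robust Federated Inference}

We adopt the model and terminology of \citet{dhasade}. Fix integers $K\ge2$ and $0\le f<n/2$, write $[K]=\{1,\dots,K\}$, and let $\Delta^K$ be the set of probability vectors in $\R^K$. Labeled queries $(x,y)$ follow a distribution $\mathcal D$ on $\mathcal X\times[K]$, and client $i\in[n]$ holds a model $h_i:\mathcal X\to\Delta^K$. In place of $\mathbf h(x)=(h_1(x),\dots,h_n(x))$, the server may receive any element of
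\[
\Gamma_f(x)=\bigl\{\mathbf z\in(\Delta^K)^n : z_i\ne h_i(x)\text{ for at most $f$ indices } i\bigr\}.
\]

\textbf{Robustness gap.} An aggregator is a map $\psi:(\Delta^K)^n\to[K]$. It is judged against an \emph{oracular aggregator} $\psi_{\mathrm o}$, which sees the uncorrupted answers and outputs $\yo=\psi_{\mathrm o}(\mathbf h(x))$. The \emph{robustness gap} of $\psi$ is
\[
\Gap(\psi)=\mathbb E\bigl[\ell^{\mathrm{adv}}_\psi(x,\yo)\bigr],
\qquad\text{where}\quad
\ell^{\mathrm{adv}}_\psi(x,\yo)=\max_{\mathbf z\in\Gamma_f(x)}\mathbf 1\{\psi(\mathbf z)\ne\yo\}.
\]
All expectations and probabilities are over $(x,y)\sim\mathcal D$, and the functions involved are assumed measurable. Ties in $\argmax$ may be broken in any way. If $u\in\Delta^K$ has a unique maximum coordinate, $\margin(u)>0$ denotes its largest coordinate minus its second largest.

\textbf{Trimmed mean.} For $b\in\R^n$, let $\TM(b)$ be the average of the $n-2f$ entries left after deleting the $f$ largest and the $f$ smallest. For $n$ vectors, $\CWTM$ applies $\TM$ to each coordinate separately.

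\section{Certificate for the Averaging Oracle}

We start with the oracle that averages, and its trimmed counterpart:
\[
\bar h(x)=\frac1n\sum_{i=1}^n h_i(x),\qquad
\yo=\argmax_{k\in[K]}\,[\bar h(x)]_k,\qquad
\rob(\mathbf z)=\argmax_{k\in[K]}\,[\CWTM(\mathbf z)]_k .
\]
The certificate involves the \emph{model dissimilarity}
\[
\sigma_x^2=\max_{k\in[K]}\frac1n\sum_{i=1}^n\bigl([h_i(x)]_k-[\bar h(x)]_k\bigr)^2 .
\]
We write $c$ for our constant and $C$ for that of \citet{dhasade}:
\[
c=\sqrt{\frac{2f}{n-2f}},\qquad
C=\sqrt{\frac{\kappa n}{n-f}}+\sqrt{\frac{f}{n-f}},\qquad
\kappa=\frac{6f}{n-2f}\Bigl(1+\frac{f}{n-2f}\Bigr).
\]
Dropping nonnegative terms and factors that are at least $1$ gives
\begin{equation}\label{eq:constants}
C\ge\sqrt\kappa\ge\sqrt3\,c .
\end{equation}

\begin{restatable}{theorem}{thmavg}\label{thm:avg}
Suppose that $\bar h(x)$ has a unique maximum coordinate for almost every $x$. Then
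\[
\Gap(\rob)
\;\le\;\mathbb P\bigl[\margin(\bar h(x))\le 2c\,\sigma_x\bigr]
\;\le\;\mathbb P\bigl[\margin(\bar h(x))< 2C\sigma_x\bigr].
\]
\end{restatable}

Appendix~\ref{app:avg} contains the proof. The inequality between the two outer terms is exactly Theorem~1 of \citet{dhasade}. For $n=17$ and $f=4$, the main setting of their experiments, the middle term lowers the threshold from about $5.60\,\sigma_x$ to about $1.89\,\sigma_x$.

\textbf{Optimality.} The constant $c$ cannot be lowered, even by abandoning CWTM.

\begin{restatable}{proposition}{proplower}\label{prop:lower}
For all $1\le f<n/2$ and $K\ge2$, there are $\mathcal D$ and $h_1,\dots,h_n$ such that, for every $x$, $\bar h(x)$ has a unique maximum coordinate and $\margin(\bar h(x))=2c\,\sigma_x$, while every aggregator $\psi$ has $\Gap(\psi)\ge1/2$.
\end{restatable}

The example is given in Appendix~\ref{app:lower}. On it, the middle term of Theorem~\ref{thm:avg} would drop to $0$ if $c$ were decreased or if the inequality inside the probability were made strict.

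\section{Certificate for the DeepSet Oracle}

We now turn to DeepSet aggregators \citep{zaheer}. Given maps $\rho:\Delta^K\to\R^p$ and $\mu:\R^p\to\Delta^K$, the oracle outputs $\yo=\argmax_k[\phi(\mathbf h(x))]_k$, and its robust version is $\psi_{\mathrm{ds}}$, where
\[
\phi(\mathbf z)=\mu\Bigl(\frac1n\sum_{i=1}^n\rho(z_i)\Bigr),\qquad
\psi_{\mathrm{ds}}(\mathbf z)=\argmax_{k\in[K]}\bigl[\mu\bigl(\CWTM(\rho(z_1),\dots,\rho(z_n))\bigr)\bigr]_k .
\]
How $\rho$ and $\mu$ were trained plays no role. We assume that, for all $z,z'\in\Delta^K$ and $v,v'\in\R^p$,
\begin{equation}\label{eq:lip}
\|\rho(z)-\rho(z')\|_2\le L_\rho\|z-z'\|_2,\qquad
\|\mu(v)-\mu(v')\|_\infty\le L_\mu\|v-v'\|_2 .
\end{equation}

\begin{restatable}{theorem}{thmds}\label{thm:ds}
Suppose that \eqref{eq:lip} holds and that $\phi(\mathbf h(x))$ has a unique maximum coordinate for almost every $x$. Let $\tau_x=L_\mu L_\rho\min\{1,\sqrt K\sigma_x\}$. Then
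\[
\Gap(\psi_{\mathrm{ds}})
\;\le\;\mathbb P\bigl[\margin(\phi(\mathbf h(x)))\le2c\,\tau_x\bigr]
\;\le\;\mathbb P\bigl[\margin(\phi(\mathbf h(x)))<2\sqrt2\,C\tau_x\bigr].
\]
\end{restatable}

Appendix~\ref{app:ds} contains the proof. The last term is the bound in Theorem~2 of \citet{dhasade}, but our hypothesis on $\rho$ differs from theirs. Their statement asks only that individual coordinates of $\rho$ be $L_\rho$-Lipschitz in the Euclidean norm. Their proof treats $p$ as $K$ and uses the stronger inequality $|[\rho(z)]_j-[\rho(z')]_j|\le L_\rho|[z]_j-[z']_j|$, which implies the first half of \eqref{eq:lip}. Theorem~\ref{thm:ds} therefore covers the hypothesis that their argument uses. If we know only that each of the $p$ coordinates is $L$-Lipschitz, it applies with $L_\rho=\sqrt p\,L$. Some dependence on the dimension is then unavoidable, as the next example shows.

\textbf{Counterexample.} Take the instance of Appendix~\ref{app:lower}, with $p=K$. Let the family of DeepSets consist of the single pair $\rho(z)=([z]_1,\dots,[z]_1)$ and $\mu(v)=(t,1-t,0,\dots,0)$, where $t$ is $\frac1K\sum_j[v]_j$ clipped to $[0,1]$. The coordinates of $\rho$ are $1$-Lipschitz and those of $\mu$ are $K^{-1/2}$-Lipschitz. On this instance $\phi(\mathbf h(x))=\bar h(x)$, so the margin is $2f/n$ and the gap is at least $1/2$. With the coordinate-wise constants, however, the threshold $2\sqrt2\,C\tau_x$ is at most $2\sqrt2\,C/\sqrt K$. For large $K$ this is below $2f/n$, and the bound would force a gap of $0$.

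\section{Conclusion}

The certificate for robust federated inference follows from comparing the trimmed mean with an average of $n-2f$ uncorrupted values. This comparison removes the need for $(f,\kappa)$-robustness, gives the optimal constant for the averaging oracle, and carries over to Lipschitz DeepSet aggregators.

\appendix

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

The proof has two steps, and Cauchy--Schwarz is the only outside fact it uses.

\subsection{Bounding the error of the trimmed mean}

\begin{lemma}\label{lem:tm}
Let $a\in\R^n$ have mean $\bar a$, and let $s=\bigl(\frac1n\sum_i(a_i-\bar a)^2\bigr)^{1/2}$. If $b\in\R^n$ differs from $a$ in at most $f$ entries, then $|\TM(b)-\bar a|\le c\,s$.
\end{lemma}

\begin{proof}
Let $m=n-2f$ and discard the $f$ largest entries of $b$. The remaining $n-f$ indices include a set $S$ of $m$ indices on which $b_i=a_i$. Since $\TM(b)$ averages the $m$ largest remaining entries, $\TM(b)\ge\frac1m\sum_{i\in S}a_i$.

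The weights $w_i=\frac1m\mathbf 1\{i\in S\}-\frac1n$ satisfy $\sum_iw_i=0$ and $\sum_iw_i^2=\frac1m-\frac1n=c^2/n$. By Cauchy--Schwarz,
\[
\TM(b)-\bar a\;\ge\;\sum_{i=1}^nw_ia_i\;=\;\sum_{i=1}^nw_i(a_i-\bar a)\;\ge\;-\frac{c}{\sqrt n}\cdot\sqrt n\,s\;=\;-c\,s .
\]
As $\TM(-b)=-\TM(b)$, the same bound for $-a$ and $-b$ gives $\TM(b)-\bar a\le c\,s$.
\end{proof}

\subsection{From the error to the decision}

\thmavg*

\begin{proof}
Fix $x$ such that $u=\bar h(x)$ has a unique maximum coordinate, and suppose that $k=\rob(\mathbf z)\ne\yo$ for some $\mathbf z\in\Gamma_f(x)$. Let $v=\CWTM(\mathbf z)$. Lemma~\ref{lem:tm}, applied to each coordinate, gives $\|u-v\|_\infty\le c\,\sigma_x$. Since $[v]_k\ge[v]_{\yo}$,
\begin{equation}\label{eq:margin}
\margin(u)\;\le\;[u]_{\yo}-[u]_k\;\le\;[u-v]_{\yo}+[v-u]_k\;\le\;2\|u-v\|_\infty .
\end{equation}
Hence $\margin(u)\le2c\,\sigma_x$, and taking probabilities gives the first inequality. For the second, $0<\margin(u)\le2c\,\sigma_x$ forces $c\,\sigma_x>0$, and then $2c\,\sigma_x<2C\sigma_x$ by \eqref{eq:constants}.
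\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use the standard device of one input with two explanations, which also underlies the lower bound on $\kappa$ of \citet{allouah}.

\proplower*

\begin{proof}
Let $x$ be uniform on $\{1,2\}$ and $y=x$. Let $e_1,e_2$ be the first two basis vectors of $\R^K$ and $g=(e_1+e_2)/2$. Set $h_i(x)=e_x$ for $i\le2f$ and $h_i(x)=g$ for $i>2f$, and write $q=2f/n$. Then $\bar h(x)=qe_x+(1-q)g$ has its unique maximum at $\yo=x$, with margin $q$.

Across clients, each of the first two coordinates takes two values at distance $1/2$, in proportions $q$ and $1-q$. The other coordinates vanish. Thus $\sigma_x=\frac12\sqrt{q(1-q)}$, and $c=\sqrt{q/(1-q)}$ gives $2c\,\sigma_x=q$.

Finally, let $\mathbf z$ consist of $f$ copies of $e_1$, then $f$ copies of $e_2$, then $n-2f$ copies of $g$. It belongs to both $\Gamma_f(1)$ and $\Gamma_f(2)$. The label $\psi(\mathbf z)$ differs from $\yo$ for at least one of the two queries, so $\Gap(\psi)\ge1/2$.
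\end{proof}

\section{Proof of Theorem~\ref{thm:ds}}\label{app:ds}

\thmds*

\begin{proof}
Fix $x$ such that $u=\phi(\mathbf h(x))$ has a unique maximum coordinate, and let $\mathbf z\in\Gamma_f(x)$. Write $h_i$ and $\bar h$ for $h_i(x)$ and $\bar h(x)$. Let $\bar r=\frac1n\sum_i\rho(h_i)$ and $\hat r=\CWTM(\rho(z_1),\dots,\rho(z_n))$. Then
\[
\|\hat r-\bar r\|_2^2
\le\frac{c^2}{n}\sum_{i=1}^n\|\rho(h_i)-\bar r\|_2^2
\le\frac{c^2}{n}\sum_{i=1}^n\|\rho(h_i)-\rho(\bar h)\|_2^2
\le c^2L_\rho^2\cdot\frac1n\sum_{i=1}^n\|h_i-\bar h\|_2^2 .
\]
The first step is Lemma~\ref{lem:tm}, squared and summed over the $p$ coordinates. The second holds because the mean minimizes the sum of squared distances, and the third is \eqref{eq:lip}. The last average is at most $K\sigma_x^2$, and also at most $\frac1n\sum_i\|h_i\|_2^2\le1$. By \eqref{eq:lip} again, $u=\mu(\bar r)$ and $v=\mu(\hat r)$ satisfy $\|u-v\|_\infty\le c\,\tau_x$.

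If $k=\psi_{\mathrm{ds}}(\mathbf z)\ne\yo$, then \eqref{eq:margin} gives $\margin(u)\le2c\,\tau_x$, which proves the first inequality. For the second, $0<\margin(u)\le2c\,\tau_x$ forces $c\,\tau_x>0$, and then $2c\,\tau_x<2\sqrt2\,C\tau_x$ by \eqref{eq:constants}.
\end{proof}

\end{document}
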